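\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ML}{\hat\beta_{ML}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\clip}{clip}

\title{Shrinkage estimators for prediction in several populations:\\
Simultaneous dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model with fixed design and $p\ge3$ regressors, we ask for how many
arbitrary prediction populations one estimator can be made to dominate maximum
likelihood. We find that the answer is $2p-O(\log p)$, and that it is exactly
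$2p-2$ if $p-1$ is a power of two. Estimators of the usual James--Stein form
reach only $p-1$. The count rests on two results. First, a single known zero in
the second-moment matrix of the regressors, together with any bound on its
condition number, is enough for an explicit estimator to dominate. Second,
dominance under all reweightings of finitely many prediction points is possible
for each bound on the weight ratios if and only if the points lie on two
hyperplanes through the origin. For the $n$ points of a generic design, this
means that $n\le 2p-2$. The question arises from the finding of Huber and Leeb
(2012, arXiv:1209.0899) that in-sample dominance need not carry over to
out-of-sample prediction.
\end{abstract}

\noindent{\bf AMS subject classifications:} 62J07, 62C15, 62M20

\section{Introduction}\label{s1}

A fitted regression is often used in more than one population. Huber and Leeb
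(2012) consider two, namely the training sample and the population from which it
was drawn. The James--Stein estimator dominates maximum likelihood in the first.
Conditionally on the design, it typically fails to do so in the second once the
limiting ratio of dimension to sample size exceeds $1/9$. An estimator tailored
to the second population removes this defect, but it may lose the guarantee for
the first. This raises the question whether one estimator can serve both
populations and, if so, how many more can be added.

We work with the model
\begin{equation}\label{model}
Y=X\beta+u,\qquad u\sim N(0,I_n),
\end{equation}
with unknown $\beta\in\R^p$ and a non-random $n\times p$ design $X$ of rank
$p\ge3$. A population is represented by a regressor vector $x_0$, independent of
$Y$, whose second-moment matrix $\Sigma=\E[x_0x_0']$ is positive definite. The
prediction error of an estimator $\tilde\beta$ in this population is
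\begin{equation}\label{risk}
\rho_\Sigma(\tilde\beta,\beta,X)=\E\big[(x_0'\tilde\beta-x_0'\beta)^2\big]
=\E\big[(\tilde\beta-\beta)'\Sigma(\tilde\beta-\beta)\big].
\end{equation}
This is the out-of-sample error of Huber and Leeb, and $\Sigma=X'X/n$ gives
their in-sample error. With $\ML=(X'X)^{-1}X'Y$, we write
\[
\Delta_\Sigma(\tilde\beta,\beta)=\rho_\Sigma(\tilde\beta,\beta,X)-\rho_\Sigma(\ML,\beta,X).
\]
Let $\cS$ be a class of positive definite matrices. We call $\cS$
\emph{improvable} if, for each design, there is one estimator with
$\Delta_\Sigma(\tilde\beta,\beta)<0$ for all $\beta\in\R^p$ and all
$\Sigma\in\cS$. We call $\cS$ \emph{rigid} if, for each design, any estimator
with $\Delta_\Sigma(\tilde\beta,\beta)\le0$ for all $\beta\in\R^p$ and all
$\Sigma\in\cS$ equals $\ML$ almost surely. The quantity of interest is
\[
k^*(p)=\sup\{k:\text{ every class of $k$ positive definite $p\times p$ matrices is improvable}\}.
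\]

We show that $k^*(p)=2p-O(\log p)$, and that $k^*(p)=2p-2$ for
$p=3,5,9,17,\dots$; see Theorem~\ref{tcount}. With three regressors, for
example, any four populations can be served, however different they are, while
certain sets of five cannot. The lower bound comes from a new estimator that
needs only one pair of linear combinations of the regressors that is orthogonal
in all the populations (Theorem~\ref{tzero}). The upper bound comes from a
converse that applies to all estimators (Theorem~\ref{tweights}).

For a single matrix $\Sigma$, dominating estimators are given by Bock (1975),
Berger (1976) and Stein (1981), among others. Dominance for a class of losses
goes back to Brown (1975), who treats weighted sums of coordinatewise losses
with incompletely specified weights. These correspond to classes of diagonal
matrices, for which we claim no novelty. Shinozaki (1980) continues this study
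for classes of quadratic losses, and Matsuda and Strawderman (2022) obtain
dominance for a class with Kronecker product structure. Diagonal and Kronecker
classes have many prescribed zeros, whereas Theorem~\ref{tzero} requires one. We
are not aware of earlier work on $k^*(p)$ or on its connection to phase
retrieval, from which we borrow bounds of Wang and Xu (2019). Baranchik (1973),
Dicker (2013) and Mourtada (2022) average the prediction error over a random
design, which gives no guarantee for the design at hand.

Section~\ref{s2} contains the results for fixed designs. In Section~\ref{s3} we
turn to random designs, and we also find the best exponential rate for the
probability that conditional dominance fails when $\Sigma$ is unknown.
Section~\ref{s4} is a short discussion. All proofs are in the appendices.

\section{Finite-sample results}\label{s2}

Set $Z=X'Y$. For an estimator $\tilde\beta=\ML-g(Z)$ with sufficiently regular
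$g:\R^p\to\R^p$, the identity of Stein (1981) gives
\begin{equation}\label{sure}
\Delta_\Sigma(\tilde\beta,\beta)=\E\big[g(Z)'\Sigma g(Z)-2\dv(\Sigma g)(Z)\big];
\end{equation}
cf.\ Lemma~\ref{lstein}. The design enters only through the distribution of
$Z$. We also note that, for invertible $P$, replacing $X$, $\beta$,
$\tilde\beta$ and $\Sigma$ by $XP$, $P^{-1}\beta$, $P^{-1}\tilde\beta$ and
$P'\Sigma P$ leaves \eqref{model} and \eqref{risk} unchanged. Improvability and
rigidity are therefore preserved by the congruence $\Sigma\mapsto P'\Sigma P$.

As a benchmark, consider the estimators
\begin{equation}\label{classical}
\ML-\frac{BZ}{Z'CZ},
\end{equation}
where $B$ is any $p\times p$ matrix and $C$ is positive definite. The choice
$C=(X'X)^{-1}$ and $B=cpC$ gives the estimator $\hat\beta(c)$ studied by Huber
and Leeb, which is the James--Stein estimator if $c=(p-2)/p$.

\begin{prop}\label{pclassical}
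For any $p-1$ positive definite matrices $\Sigma_1,\dots,\Sigma_{p-1}$, some
estimator $\tilde\beta$ of the form \eqref{classical} satisfies
$\Delta_{\Sigma_j}(\tilde\beta,\beta)<0$ for all $\beta$ and $j$. For the $p$
matrices $\Sigma_j=e_je_j'+\epsilon I_p$, where $e_j$ is the $j$-th unit vector
and $0<\epsilon<1/p$, an estimator of this form satisfies
$\Delta_{\Sigma_j}(\tilde\beta,\beta)\le0$ for all $\beta$ and $j$ only if $B=0$.
\end{prop}

In particular, in-sample dominance can always be combined with out-of-sample
dominance for one known $\Sigma$. To go beyond $p-1$ populations, we use a
different kind of shrinkage. Fix $\kappa\ge1$ and set $a=1-1/(8\kappa^2)$. Write
$\omega=z/\|z\|$ for $z\ne0$, and $\clip(s)=\max\{-1,\min\{s,1\}\}$. For
positive tuning-parameters $L$, $\eta$ and $\delta$, set
\[
\psi_\pm(z)=\exp\big(L(\omega_3-a)e^{\mp\omega_2}\big),\qquad
\ell(s)=\clip\left(\frac{\arsinh(s/\delta)}{\arsinh(\eta/\delta)}\right),
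\]
and define
\begin{align}
h_1(z)&=\frac{1+\ell(\omega_2)}2\,\nabla\psi_+(z)+\frac{1-\ell(\omega_2)}2\,\nabla\psi_-(z),\label{h1}\\
h_2(z)&=\frac{\clip(2\kappa\omega_1)\,e_1+\kappa\,\omega_2\,e_2}{\sqrt{z_2^2+\delta^2\|z\|^2}}.\label{h2}
\end{align}
Like the correction term in \eqref{classical}, these functions are homogeneous
of degree $-1$, i.e., $h_i(rz)=h_i(z)/r$ for $r>0$.

\begin{theorem}\label{tzero}
For each $\kappa\ge1$ there are positive constants
$L,\eta,\delta,\alpha,\epsilon$ and $\epsilon'$, depending only on $p$ and
$\kappa$, such that $\tilde\beta=\ML-\epsilon\,(h_1+\alpha h_2)(X'Y)$ satisfies
\[
\Delta_\Sigma(\tilde\beta,\beta)\;\le\;-\epsilon'\,\E\big[\|X'Y\|^{-2}\big]\;<\;0
\]
for each design, each $\beta$, and each $\Sigma$ that has eigenvalues in
$[1,\kappa]$ and $\Sigma_{12}=0$.

Consequently, a compact class $\cS$ of positive definite matrices is improvable
whenever there are non-zero vectors $\xi_1$ and $\xi_2$ with
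\begin{equation}\label{pair}
\xi_1'\Sigma\xi_2=0\qquad\text{for all }\Sigma\in\cS.
\end{equation}
\end{theorem}

In view of \eqref{sure}, the task is to make $\dv(\Sigma g)$ positive
everywhere. The function $h_1$ achieves this except near one part of the
hyperplane $z_2=0$, and $h_2$ contributes a large positive term there. The first
component of $h_2$ varies very quickly across this hyperplane, but that
derivative enters the divergence only through its product with $\Sigma_{12}$.

\begin{remark}
Without the zero, the class of matrices with eigenvalues in $[1,\kappa]$ is
rigid as soon as $\kappa\ge p-1$; see Lemma~\ref{lorbit}. One linear restriction
thus removes the upper limit on $\kappa$ altogether. For instance, suppose that
the first regressor is an intercept and that the second has a known mean $\mu$
in the prediction population. Then \eqref{pair} holds with $\xi_1=e_1$ and
$\xi_2=e_2-\mu e_1$.
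\end{remark}

For populations on a given finite set of points, condition \eqref{pair} is also
necessary if the weight ratios are allowed to be large.

\begin{theorem}\label{tweights}
Let $v_1,\dots,v_m$ span $\R^p$, and set
\[
\mathcal W_\kappa=\Big\{\sum_{j=1}^m w_jv_jv_j':\ 1\le w_j\le\kappa\text{ for each }j\Big\}.
\]
If $v_1,\dots,v_m$ lie in the union of two hyperplanes through the origin, then
$\mathcal W_\kappa$ is improvable for each $\kappa\ge1$. Otherwise there is a
finite $\kappa_0$, depending only on $v_1,\dots,v_m$, such that
$\mathcal W_\kappa$ is rigid for each $\kappa\ge\kappa_0$.
\end{theorem}

The condition that the points do not lie on two hyperplanes is the complement
property of Balan, Casazza and Edidin (2006). They show that it holds precisely
if the numbers $|v_j'x|$ determine each $x\in\R^p$ up to sign.

The same literature tells us when \eqref{pair} holds automatically. Let
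$\mathfrak m(p)$ be the smallest $m$ for which there are real symmetric
$p\times p$ matrices $A_1,\dots,A_m$ such that no non-zero $\xi_1,\xi_2\in\R^p$
satisfy $\xi_1'A_j\xi_2=0$ for all $j$. From non-embedding theorems for real
projective spaces, Wang and Xu (2019, Theorem~2.1 and Section~5) obtain that
\begin{equation}\label{wx}
\mathfrak m(p)\ge 2p-O(\log p),\qquad
\mathfrak m(p)=\begin{cases}2p-1&\text{if }p=2^s+1,\\ 2p-2&\text{if }p=2^s+2,\end{cases}
\end{equation}
where $s$ is a positive integer. This leads to our main result.

\begin{theorem}\label{tcount}
For each $p\ge3$, we have
\[
\mathfrak m(p)-1\;\le\;k^*(p)\;\le\;2p-2.
\]
In particular, $k^*(p)=2p-O(\log p)$ as $p\to\infty$, and $k^*(p)=2p-2$ if $p-1$
is a power of two. Moreover, for each design $X$ there is a rigid class of
$2p-1$ matrices that contains $X'X/n$.
\end{theorem}

In the numerical example of Huber and Leeb, where $n=200$ and $p=160$, the
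out-of-sample error of the James--Stein estimator can be more than four times
that of $\ML$. Restricting bilinear forms to a subspace shows that
$\mathfrak m(160)\ge\mathfrak m(129)=257$. For the same design, some estimator
therefore dominates $\ML$ in-sample and also in any $255$ given populations.

\section{Results for random designs}\label{s3}

We now let $X$ be random and independent of $u$. Prediction errors are still
computed conditionally on $X$.

Suppose first that $X$ has a Lebesgue density, and take its rows as the points
in Theorem~\ref{tweights}. Then $\mathcal W_\kappa$ describes, up to scale, the
populations obtained by reweighting the training sample with weight ratios of at
most $\kappa$. Almost surely, any $p$ rows are linearly independent, so that two
hyperplanes can cover any $2p-2$ rows and no more. With probability one, we thus have
\begin{equation}\label{half}
\mathcal W_\kappa\text{ is improvable for each }\kappa\ge 1
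\quad\Longleftrightarrow\quad n\le2p-2.
\end{equation}
In terms of $p/n$, the threshold is $1/2$. It is here the large values of $p/n$
that are favorable, because fewer points leave fewer ways to reweight them.

Suppose next that the rows of $X$ are i.i.d.\ $N(0,\Sigma)$, that prediction is
for this same population, and that $\Sigma$ is completely unknown. No estimator
can then be certain to dominate, and we ask how small the probability of failure
can be. Say that $\tilde\beta=\tilde\beta(X,Y)$ \emph{dominates at} $(X,\Sigma)$
if $\Delta_\Sigma(\tilde\beta,\beta)\le0$ for all $\beta$, with strict inequality
for some $\beta$. Set
\[
\pi_n(\tilde\beta)=\sup_{\Sigma}\ \mathbb P_\Sigma\big(\tilde\beta\text{ does not dominate at }(X,\Sigma)\big),
\]
where the supremum is over all positive definite matrices.

\begin{theorem}\label{trate}
Fix $p\ge3$, and for $r\ge1$ set
\[
H(r)=\frac p2\log\frac{1+(p-1)r}{p}-\frac{p-1}2\log r.
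\]
With the infimum taken over all Borel measurable estimators, we have
\[
\lim_{n\to\infty}\frac1n\log\inf_{\tilde\beta}\pi_n(\tilde\beta)=-H(p-1).
\]
This rate is attained by $\hat\beta(c_n)$ whenever $c_n>0$ and $c_n\to0$.
\end{theorem}

For $p=3$, the exponent is $H(2)=\frac12\log(125/108)$. The theorem shows that
estimators like that of Theorem~\ref{tzero} bring no advantage on the
exponential scale if all information on $\Sigma$ comes from the design.

\section{Discussion}\label{s4}

We have found that, for any fixed design, one estimator can dominate maximum
likelihood in about $2p$ arbitrary populations, and that no estimator can do so
in general for $2p-1$. This is about twice the number that estimators of the
form \eqref{classical} can serve. Both bounds are tied to the existence of a
pair of directions that is orthogonal in every population.

Two matters are left open. The first is the exact value of $k^*(p)$ when $p-1$
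is not a power of two. Our bounds then differ by $O(\log p)$, and in the
smallest such case they give $k^*(4)\in\{5,6\}$. The second is the size of the
improvement. The constant $\epsilon'$ that our proof provides in
Theorem~\ref{tzero} is extremely small, and we do not propose that estimator for
practical use. It would be of interest to know the largest gain that can be
guaranteed for a given $\kappa$.

\appendix

\section{Technical details for Section~\ref{s2}}

We write $Df$ for the Jacobian matrix of $f$, so that
$\dv(\Sigma f)=\tr(\Sigma\,Df)$. The ball of radius $r$ about the origin is
denoted by $\Ball_r$.

\begin{lemma}\label{lstein}
Let $h$ be homogeneous of degree $-1$ and locally Lipschitz on
$\R^p\setminus\{0\}$. Then \eqref{sure} holds for $g=h$. Suppose in addition
that $\cS$ is compact and that, for some $\gamma>0$ and all $\Sigma\in\cS$, we
have $\dv(\Sigma h)\ge\gamma$ almost everywhere on the unit sphere. Then there
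is an $\epsilon>0$, not depending on the design, such that
\[
\Delta_\Sigma(\ML-\epsilon h(Z),\beta)\le-\epsilon\gamma\,\E\big[\|Z\|^{-2}\big]
\qquad\text{for all }\beta\text{ and all }\Sigma\in\cS.
\]
\end{lemma}

\begin{proof}
The function $h$ is absolutely continuous on segments that avoid the origin.
Both $\|h\|^2$ and $\|Dh\|$ are bounded by a multiple of $\|z\|^{-2}$, which is
locally integrable because $p\ge3$. Hence $h$ is weakly differentiable, and
Stein's identity applies. We have $Z\sim N(X'X\beta,X'X)$ and
$\ML-\beta=(X'X)^{-1}(Z-\E Z)$, so the identity reads
$\E[(\ML-\beta)'\Sigma h(Z)]=\E[\dv(\Sigma h)(Z)]$. This gives \eqref{sure}.

Now choose $\epsilon$ so that $\epsilon\,h'\Sigma h\le\gamma$ on the unit sphere
for all $\Sigma\in\cS$. By homogeneity, the integrand in \eqref{sure} with
$g=\epsilon h$ is then at most $-\epsilon\gamma\|Z\|^{-2}$.
\end{proof}

The next lemma adapts the method of Hodges and Lehmann (1951) and Stein (1956),
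who prove admissibility through a differential inequality for the bias.

\begin{lemma}\label{lbias}
Let $\cS$ be non-empty, and suppose that $\Delta_\Sigma(\tilde\beta,\beta)\le0$
for all $\beta$ and all $\Sigma\in\cS$. Regard $b=\E[\ML-\tilde\beta]$ as a
function of $\zeta=X'X\beta\in\R^p$. Then $b$ is smooth, and
\begin{equation}\label{diffineq}
b'\Sigma b\le2\tr(\Sigma\,Db)\qquad\text{on $\R^p$, for each }\Sigma\in\cS.
\end{equation}
If $b\equiv0$, then $\tilde\beta=\ML$ almost surely.

Moreover, let $A$ be a smooth matrix-valued function on an open set
$\Omega\subseteq\R^p$ whose values are positive multiples of members of $\cS$
and whose columns have divergence zero. Then
\begin{equation}\label{energy}
\int\chi^2\,b'Ab\;\le\;16\int(\nabla\chi)'A\,\nabla\chi
\end{equation}
for each Lipschitz function $\chi$ with compact support in $\Omega$.
\end{lemma}

\begin{proof}
Set $G=\ML-\tilde\beta$, which has finite second moments for each $\beta$.
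Because \eqref{model} is an exponential family, $b$ is smooth and may be
differentiated under the expectation. The score with respect to $\zeta$ is
$\ML-\beta$, so that $Db=\E[G(\ML-\beta)']$. Expanding the square in
\eqref{risk} yields
\[
\Delta_\Sigma(\tilde\beta,\beta)=\E[G'\Sigma G]-2\tr(\Sigma\,Db).
\]
Jensen's inequality now gives \eqref{diffineq}. If $b\equiv0$, then
$\E[G'\Sigma G]\le0$, and hence $G=0$ almost surely.

Applying \eqref{diffineq} at each point of $\Omega$, we get
$b'Ab\le2\tr(A\,Db)=2\dv(Ab)$. Integration by parts shows that
$\int\chi^2b'Ab\le-4\int\chi(\nabla\chi)'Ab$, and \eqref{energy} follows from
the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pclassical}]
For positive definite $C$, the function $h(z)=Cz/(z'Cz)$ satisfies
\begin{equation}\label{bock}
\dv(\Sigma h)=\frac{\tr(\Sigma C)}{z'Cz}-\frac{2z'C\Sigma Cz}{(z'Cz)^2}
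\ge\frac{\tr(\Sigma C)-2\lambda_{\max}(\Sigma C)}{z'Cz}.
\end{equation}
By Lemma~\ref{lstein}, the first claim follows if we find $C$ for which
\[
\Phi(C)=\min_j\{\tr(\Sigma_jC)-2\lambda_{\max}(\Sigma_jC)\}
\]
is positive. By continuity, a positive semidefinite $C$ will do.

Let $\mathcal M$ be the set of convex combinations $M=\sum_{j=1}^{p-1}\theta_jM_j$,
where $M_j=\Sigma_j^{1/2}(I_p-2R_j)\Sigma_j^{1/2}$ and each $R_j$ is positive
semidefinite with trace one. This set is compact and convex, and
$\Phi(C)=\min_{M\in\mathcal M}\tr(CM)$. By the minimax theorem, the maximum of
$\Phi$ over positive semidefinite $C$ with trace one equals
$\min_{M\in\mathcal M}\lambda_{\max}(M)$. It remains to show that each
$M\in\mathcal M$ has a positive eigenvalue.

If the second largest eigenvalue of $R_j$ is less than $1/2$, then $M_j$ is
positive definite on some hyperplane. Otherwise $2R_j$ is a projection of rank
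two, and $M_j$ is positive semidefinite and non-zero because $p\ge3$. If only
the second case occurs among the $j$ with $\theta_j>0$, then $M$ is positive
semidefinite and non-zero. If the first case also occurs, then the corresponding
hyperplanes, of which there are at most $p-1$, share a vector $y\ne0$, and
$y'My>0$.

For the second claim, set $g(z)=Bz/(z'Cz)$ and
$F_j=g'\Sigma_jg-2\dv(\Sigma_jg)$, and let $U\sim N(0,X'X)$. The assumption,
\eqref{sure} and homogeneity give $\E[F_j(z+U/r)]\le0$ for all $z\ne0$ and
$r>0$. The function $F_j$ is continuous and bounded away from the origin. It is
integrable near the origin, where the density of $z+U/r$ tends to zero
uniformly as $r\to\infty$. In the limit we obtain $F_j(z)\le0$, and hence
$\dv(\Sigma_jg)\ge0$.

Set $y=C^{1/2}z$, $s_j=C^{-1/2}B'e_j$ and $t_j=C^{1/2}e_j$. Then
\[
\frac{\partial g_j}{\partial z_j}=\frac{y'K_jy}{\|y\|^4},\qquad
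K_j=(s_j't_j)I_p-s_jt_j'-t_js_j'.
\]
So $K_j+\epsilon\sum_{i=1}^pK_i$ is positive semidefinite for each $j$. The
eigenvalues of $K_j$ are $\pm\mu_j$ and $s_j't_j$, where
$\mu_j=\|s_j\|\|t_j\|$. For the $j$ with the largest $\mu_j$, it follows that
$-\mu_j+\epsilon p\mu_j\ge0$. Since $\epsilon p<1$, all the $\mu_j$ vanish,
which means that $B=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{tzero}]
Throughout, $\Sigma$ ranges over the compact set of matrices with eigenvalues in
$[1,\kappa]$ and $\Sigma_{12}=0$. Derivatives are taken with respect to $z$ and
evaluated at almost every point $z=\omega$ of the unit sphere. There we have
$\nabla\omega_i=e_i-\omega_i\omega$, $\Sigma_{ii}\ge1$ and
$|e_i'\Sigma\omega|\le\kappa$. Set
\[
q=\sqrt{\omega_2^2+\delta^2},\qquad E=\{\omega:|\omega_1|<1/(2\kappa)\}.
\]
We choose the constants in the order $L,\eta,\alpha,\delta$.

\emph{Step 1: The functions $\psi_\pm$.} These are exponential barriers of the
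kind used in proofs of the maximum principle; cf.\ Gilbarg and Trudinger (2001,
Chapter~3). Write $\psi_\pm=\exp(Lf_\pm)$ with
$f_\pm=(\omega_3-a)e^{\mp\omega_2}$, so that
\begin{equation}\label{gradf}
\nabla f_\pm=e^{\mp\omega_2}(I_p-\omega\omega')\big(e_3\pm(a-\omega_3)e_2\big).
\end{equation}
If $\nabla f_+=0$, then $\omega=\omega_3(e_3+(a-\omega_3)e_2)$, and in
particular $\omega_2=\omega_3(a-\omega_3)$. If also $\omega_2\ge0$, this forces
$0\le\omega_3\le a$ and $1=\|\omega\|\le\omega_2+\omega_3\le a$, which is false.
By compactness, there is an $\eta_0>0$ such that $\|\nabla f_+\|$ is bounded away
from zero on $\{\omega_2\ge-\eta_0\}$. By reflection, the same holds for
$\|\nabla f_-\|$ on $\{\omega_2\le\eta_0\}$. Since
\[
\dv(\Sigma\nabla\psi_\pm)=\psi_\pm\big(L^2(\nabla f_\pm)'\Sigma\nabla f_\pm+L\dv(\Sigma\nabla f_\pm)\big),
\]
we can fix a large $L$ and then $\gamma>0$ such that, for all $\Sigma$,
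\begin{equation}\label{barrier}
\dv(\Sigma\nabla\psi_\pm)\ge2\gamma\qquad\text{on }\{\pm\omega_2\ge-\eta_0\}.
\end{equation}

\emph{Step 2: The function $h_1$.} Set
\[
\Gamma(\omega,\Sigma)=\tfrac12(\nabla\omega_2)'\Sigma(\nabla\psi_+-\nabla\psi_-).
\]
This function is continuous and does not depend on $\eta$ or $\delta$. Let
$\bar\Gamma$ be the maximum of $|\Gamma|$. If $\omega_2=0$, then
$\psi_+=\psi_-$, and \eqref{gradf} gives
$\Gamma=L\psi_+(a-\omega_3)\Sigma_{22}$. This is positive outside $E$, because
there $\omega_3^2\le1-1/(4\kappa^2)<a^2$. By compactness, we can fix
$\eta\in(0,\eta_0]$ such that $\Gamma\ge0$ for all $\Sigma$ whenever
$\omega\notin E$ and $|\omega_2|\le\eta$.

From \eqref{h1} we get
\[
\dv(\Sigma h_1)=\frac{1+\ell(\omega_2)}2\dv(\Sigma\nabla\psi_+)
+\frac{1-\ell(\omega_2)}2\dv(\Sigma\nabla\psi_-)
+\frac{\mathbf 1\{|\omega_2|<\eta\}}{q\,\arsinh(\eta/\delta)}\,\Gamma.
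\]
The first weight vanishes if $\omega_2\le-\eta$, and the second vanishes if
$\omega_2\ge\eta$. Thus \eqref{barrier} and the choice of $\eta$ show that, for
each $\delta>0$,
\begin{equation}\label{div1}
\dv(\Sigma h_1)\ge2\gamma-\frac{\bar\Gamma}{\arsinh(\eta/\delta)}\,\frac{\mathbf 1_E}{q}.
\end{equation}

\emph{Step 3: The function $h_2$.} For a scalar function $\phi$, we have
$\dv(\Sigma\phi e_i)=e_i'\Sigma\nabla\phi$. The denominator in \eqref{h2} has
gradient $(\omega_2e_2+\delta^2\omega)/q$. The first component of $h_2$
therefore contributes
\[
\frac{2\kappa\mathbf 1_E}{q}\,(\Sigma_{11}-\omega_1e_1'\Sigma\omega)
-\clip(2\kappa\omega_1)\,\frac{\omega_2\Sigma_{12}+\delta^2e_1'\Sigma\omega}{q^3}
\;\ge\;\frac{\kappa\mathbf 1_E}{q}-\frac{\kappa\delta^2}{q^3}
\]
to $\dv(\Sigma h_2)$. This is the only place where we use that $\Sigma_{12}=0$.
The second component equals
$\kappa\|z\|^{-1}\omega_2/\sqrt{\omega_2^2+\delta^2}$. It contributes
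\[
\frac{\kappa\delta^2}{q^3}\,(\Sigma_{22}-\omega_2e_2'\Sigma\omega)
-\frac{\kappa\,\omega_2}{q}\,e_2'\Sigma\omega
\;\ge\;\frac{\kappa\delta^2}{q^3}-2\kappa^2,
\]
because $\delta\le q$ and $|\omega_2|\le q$. Adding the two bounds gives, for
each $\delta>0$,
\begin{equation}\label{div2}
\dv(\Sigma h_2)\ge\kappa\,\frac{\mathbf 1_E}{q}-2\kappa^2.
\end{equation}

\emph{Step 4: Conclusion.} Set $\alpha=\gamma/(2\kappa^2)$, and take $\delta$ so
small that $\bar\Gamma/\arsinh(\eta/\delta)\le\alpha\kappa$. Then \eqref{div1}
and \eqref{div2} give $\dv(\Sigma(h_1+\alpha h_2))\ge\gamma$. Both $h_1$ and
$h_2$ are locally Lipschitz away from the origin, so Lemma~\ref{lstein} proves
the first statement.

If \eqref{pair} holds, then $\xi_1$ and $\xi_2$ are linearly independent, because
the members of $\cS$ are positive definite. Let $P$ be an invertible matrix with
first columns $\xi_1$ and $\xi_2$. After multiplying $P$ by a constant, the
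matrices $P'\Sigma P$ with $\Sigma\in\cS$ all have eigenvalues in $[1,\kappa]$
for some $\kappa$, and their $(1,2)$-entries vanish. The second statement
follows by congruence.
\end{proof}

In the next proof, we bound a vector field in terms of the derivatives of its
components $v_j'b$ along the directions $v_j$. Derivatives of this type appear in
the Korn-type inequalities of de Figueiredo (1963). The bound needed here has to
involve only their negative parts.

\begin{proof}[\bf Proof of Theorem~\ref{tweights}]
If the points lie on two hyperplanes with normals $\xi_1$ and $\xi_2$, then
$(\xi_1'v_j)(v_j'\xi_2)=0$ for each $j$. So \eqref{pair} holds for
$\mathcal W_\kappa$, and Theorem~\ref{tzero} applies.

Now assume that there are no such hyperplanes. After a common rescaling, we may
assume that $\|v_j\|\le1$. Let $\kappa\ge2$, and let $\tilde\beta$ and $b$ be as
in Lemma~\ref{lbias} with $\cS=\mathcal W_\kappa$. We must show that $b\equiv0$
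if $\kappa$ is large. In this proof, $C$ denotes constants that depend only on
$v_1,\dots,v_m$ and that may change from line to line.

\emph{Step 1: Growth bounds.} Set $\Sigma_0=\sum_jv_jv_j'$, and let $\chi$ be
the function $\min\{1,(2-\|\zeta\|/r)_+\}$. With $A\equiv\Sigma_0$, inequality
\eqref{energy} gives $\int_{\Ball_r}\|b\|^2\le Cr^{p-2}$ for each $r>0$. By the
Cauchy--Schwarz inequality,
\[
S=\sup_{r>0}\ r^{1-p}\int_{\Ball_r}\|b\|
\]
is finite.

Let $d_j=v_j'(Db)v_j$, which is the derivative of $v_j'b$ along $v_j$, and set
$d^-=\sum_j\max\{-d_j,0\}$. At a given $\zeta$, use \eqref{diffineq} with the
weights $w_j=\kappa$ if $d_j(\zeta)<0$ and $w_j=1$ otherwise. This shows that
\[
(\kappa-1)\,d^-\le\sum_jd_j=\dv(\Sigma_0b)
\]
everywhere. We multiply by $\chi$ and integrate by parts to obtain
\begin{equation}\label{neg}
\int_{\Ball_r}d^-\le\frac{C}{(\kappa-1)r}\int_{\Ball_{2r}}\|b\|
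\le\frac{CS\,r^{p-2}}{\kappa-1}\qquad\text{for each }r>0.
\end{equation}

\emph{Step 2: Averaging along one direction.} Fix $t>0$, and define
\[
\cA_jf(\zeta)=\frac1t\int_{-t}^tf(\zeta+sv_j)\,ds.
\]
For $0\le s\le t$, integration of $d_j$ along a segment gives
\begin{align*}
v_j'b(\zeta)&\le v_j'b(\zeta+sv_j)+t\,\cA_jd^-(\zeta),\\
-v_j'b(\zeta)&\le-v_j'b(\zeta-sv_j)+t\,\cA_jd^-(\zeta).
\end{align*}
Averaging over $s$, we get $|v_j'b|\le\cA_j\|b\|+t\,\cA_jd^-$. Hence, whenever
$\{v_j:j\in J\}$ spans $\R^p$, we have the pointwise inequality
\begin{equation}\label{onestep}
\|b\|\le C\sum_{j\in J}\big(\cA_j\|b\|+t\,\cA_jd^-\big).
\end{equation}

\emph{Step 3: Iteration.} Let $\mathcal I_i$ be the set of tuples
$(j_1,\dots,j_i)$ for which $v_{j_1},\dots,v_{j_i}$ are linearly independent.
For such a tuple with $i<p$, let $J$ consist of those $j$ for which $v_j$ is
outside the span of $v_{j_1},\dots,v_{j_i}$. The points $v_j$ with $j\in J$ span
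$\R^p$, since otherwise all the points would lie on two hyperplanes. We may thus
apply the order-preserving operator $\cA_{j_1}\cdots\cA_{j_i}$ to
\eqref{onestep} with this $J$. The result is a bound for
$\cA_{j_1}\cdots\cA_{j_i}\|b\|$ in which only tuples from $\mathcal I_{i+1}$
occur. Starting from the empty tuple, we arrive after $p$ rounds at
\begin{equation}\label{iterated}
\|b\|\le C\sum_{\mathcal I_p}\cA_{j_1}\cdots\cA_{j_p}\|b\|
+Ct\sum_{i=1}^p\sum_{\mathcal I_i}\cA_{j_1}\cdots\cA_{j_i}d^-.
\end{equation}

\emph{Step 4: Conclusion.} Let $0<r\le t$. For a tuple in $\mathcal I_p$, the
map $(s_1,\dots,s_p)\mapsto\zeta+\sum_is_iv_{j_i}$ is invertible. For
$\zeta\in\Ball_r$, a change of variables therefore gives
\[
\cA_{j_1}\cdots\cA_{j_p}\|b\|(\zeta)\le Ct^{-p}\int_{\Ball_{(p+1)t}}\|b\|\le\frac{CS}t.
\]
For the remaining terms, Fubini's theorem and \eqref{neg} give
\[
\int_{\Ball_r}\cA_{j_1}\cdots\cA_{j_i}d^-\le2^i\int_{\Ball_{(p+1)t}}d^-
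\le\frac{CS\,t^{p-2}}{\kappa-1}.
\]
Integrating \eqref{iterated} over $\Ball_r$, we conclude that
\[
r^{1-p}\int_{\Ball_r}\|b\|\le CS\left(\frac rt+\frac{(t/r)^{p-1}}{\kappa-1}\right).
\]
Take $t=(\kappa-1)^{1/p}r$ and then the supremum over $r$. This yields
$S\le2C(\kappa-1)^{-1/p}S$. Since $S$ is finite, it must vanish once
$\kappa>1+(2C)^p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{tcount}]
Any class of fewer than $\mathfrak m(p)$ positive definite matrices satisfies
\eqref{pair}, and so it is improvable by Theorem~\ref{tzero}. This is the lower
bound.

For the upper bound, take $m=2p-1$ points of which any $p$ are linearly
independent, e.g., $v_j=(1,j,\dots,j^{p-1})'$. Two hyperplanes through the origin
contain at most $2p-2$ of them. By Theorem~\ref{tweights}, $\mathcal W_\kappa$ is
rigid for some $\kappa$. Set $\epsilon=1/(m\kappa)$, and consider the positive
definite matrices
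\[
\Sigma_j=v_jv_j'+\epsilon\sum_{i=1}^mv_iv_i',\qquad j=1,\dots,m.
\]
For weights $w_j\in[1,\kappa]$, we have $\sum_jw_jv_jv_j'=\sum_j\theta_j\Sigma_j$
with
\[
\theta_j=w_j-\frac{\epsilon}{1+m\epsilon}\sum_{i=1}^mw_i>0.
\]
Because $\Delta_\Sigma$ is linear in $\Sigma$, the class
$\{\Sigma_1,\dots,\Sigma_m\}$ is rigid. Hence $k^*(p)\le2p-2$. A suitable
congruence maps $\Sigma_1$ to $X'X/n$ and preserves rigidity. The remaining
statements follow from \eqref{wx}.
\end{proof}

\section{Technical details for Section~\ref{s3}}

The following lemma is in essence the boundary case of the trace condition of
Bock (1975). We include a short proof that covers all estimators.

\begin{lemma}\label{lorbit}
The class $\{I_p+(p-2)ee':e\in\R^p,\ \|e\|=1\}$ is rigid.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lbias} with $\Omega=\R^p\setminus\{0\}$ and
\[
A(\zeta)=\|\zeta\|^{2-p}I_p+(p-2)\|\zeta\|^{-p}\zeta\zeta'.
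\]
The $i$-th column of $A$ has divergence
$(2-p)\|\zeta\|^{-p}\zeta_i+(p-2)\|\zeta\|^{-p}\zeta_i=0$. For
$\chi(\zeta)=(1-|\log\|\zeta\||/R)_+$, the right-hand side of \eqref{energy} is
a constant multiple of $R^{-2}\int_{e^{-R}}^{e^R}r^{-1}dr=2/R$. As $R\to\infty$,
the function $\chi$ increases to one on $\Omega$. It follows that $b\equiv0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{trate}]
Set $\Lambda(W)=\frac12(\tr W-p-\log\det W)$ for positive definite $W$, and
$\Lambda(W)=\infty$ for all other symmetric $W$. If $W$ has eigenvalues
$s,sr,\dots,sr$, then $\Lambda(W)$ is minimized over $s>0$ at $s=p/(1+(p-1)r)$,
and the minimum is $H(r)$. Differentiation shows that $H$ is increasing on
$[1,\infty)$.

We first bound $\pi_n(\hat\beta(c_n))$ from above. Let $\nu_1\le\dots\le\nu_p$
be the eigenvalues of $W=\Sigma^{-1/2}X'X\Sigma^{-1/2}/n$, whose distribution
does not depend on $\Sigma$. The function $h$ in \eqref{bock} satisfies
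$h'\Sigma h\le\lambda_{\max}(\Sigma C)/(z'Cz)$. Taking $C=(X'X)^{-1}$ and using
\eqref{sure}, we see that $\hat\beta(c)$ dominates at $(X,\Sigma)$ if $c>0$ and
$\sum_{i=1}^p1/\nu_i>(2+cp/2)/\nu_1$.

Fix $r\in(1,p-1)$. For large $n$, we have $1+c_np/2\le(p-1)/r$. Failure of
$\hat\beta(c_n)$ then implies that the harmonic mean of $\nu_2,\dots,\nu_p$, and
hence also their geometric mean, is at least $r\nu_1$. The condition on the
geometric mean defines a closed set $F$ of positive semidefinite matrices.
Replacing $\nu_2,\dots,\nu_p$ by their geometric mean does not increase
$\Lambda$, so that $\Lambda\ge H(r)$ on $F$. The matrix $W$ is an average of
i.i.d.\ matrices $xx'$ with $x\sim N(0,I_p)$. Their log-moment generating
function is finite near zero and has Legendre transform $\Lambda$. Cram\'er's
upper bound for closed sets (Dembo and Zeitouni, 1998, Corollary~6.1.6) gives
\[
\limsup_{n\to\infty}\frac1n\log\pi_n(\hat\beta(c_n))\le-\inf_F\Lambda\le-H(r).
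\]
Now let $r\uparrow p-1$.

For the lower bound, fix an estimator $\tilde\beta$. Its prediction error is
lower semicontinuous in $\beta$, and continuous if it is finite everywhere.
Dominance can thus be checked on rational $\beta$, and it is a measurable
property of $(X,\Sigma)$.

Choose $\tau>0$ so that $\Lambda(T^{-1})=H(p-1)$ for each $T$ in
$\mathcal O=\{\tau(I_p+(p-2)ee'):\|e\|=1\}$. This is possible by the first
paragraph. Let $\mathcal U$ be the closed $\epsilon$-neighborhood of
$\mathcal O$ in the Euclidean space of symmetric matrices, with $\epsilon$ so
small that all its members are positive definite. Write $\hat\Sigma=X'X/n$, and
let $\mathcal D_X$ be the set of positive definite $T$ such that $\tilde\beta$
dominates at $(X,\hat\Sigma^{1/2}T\hat\Sigma^{1/2})$. This set is convex. By
Lemma~\ref{lorbit} and congruence, it misses some point of $\mathcal O$, and
hence it misses an open half-space with that point on its boundary. The Lebesgue
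measure of $\mathcal U\setminus\mathcal D_X$ is therefore at least half that of
a ball of radius $\epsilon$.

Let $\mathcal X$ be the set of designs for which $\hat\Sigma$ has eigenvalues in
$[1/2,2]$. Let $\mathcal C$ be a compact set of positive definite matrices, not
depending on $n$, that contains $\hat\Sigma^{1/2}T\hat\Sigma^{1/2}$ for all
$X\in\mathcal X$ and $T\in\mathcal U$. For $X\in\mathcal X$, the Jacobian
determinant of $T\mapsto\Sigma=\hat\Sigma^{1/2}T\hat\Sigma^{1/2}$ is bounded away
from zero. The density $\varphi_\Sigma$ of the design satisfies
\[
\varphi_\Sigma(X)=\varphi_{\hat\Sigma}(X)\,e^{-n\Lambda(T^{-1})}
\ge\varphi_{I_p}(X)\,e^{-n\Lambda(T^{-1})},
\]
because $\hat\Sigma$ maximizes the likelihood. Integrating the failure
probability over $\Sigma\in\mathcal C$ and using Fubini's theorem, we obtain
\[
\pi_n(\tilde\beta)\ge\gamma_\epsilon\,\mathbb P_{I_p}(X\in\mathcal X)\,
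\exp\Big(-n\sup_{T\in\mathcal U}\Lambda(T^{-1})\Big),
\]
where $\gamma_\epsilon>0$ depends on neither $n$ nor $\tilde\beta$. The
probability on the right-hand side tends to one. Letting $n\to\infty$ and then
$\epsilon\downarrow0$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 345--356.
\item Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann. Statist.} 1, 312--321.
\item Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. \emph{Ann. Statist.} 4, 223--226.
\item Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 209--218.
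\item Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). \emph{J. Amer. Statist. Assoc.} 70, 417--427.
\item de Figueiredo, D. G. (1963). The coerciveness problem for forms over vector valued functions. \emph{Comm. Pure Appl. Math.} 16, 63--94.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. \emph{Electron. J. Stat.} 7, 1806--1834.
\item Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
\item Huber, N. and Leeb, H. (2012). Shrinkage estimators for prediction out-of-sample: Conditional performance. arXiv:1209.0899.
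\item Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} 109, 503--519.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2157--2178.
\item Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. \emph{J. Amer. Statist. Assoc.} 75, 973--976.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Wang, Y. and Xu, Z. (2019). Generalized phase retrieval: Measurement number, matrix recovery and beyond. \emph{Appl. Comput. Harmon. Anal.} 47, 423--446. arXiv:1605.08034.
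\end{list}

\end{document}
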